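# The Limiting Minimax Risk of Community Extraction at Bounded Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract:** Community extraction separates the communities of a network from a set of background nodes. Yuan, Liu, Li and Ma found the exponent of its minimax risk for one community and a diverging signal, and left the case of several communities open. We study bounded signals, for which the risk does not vanish and is not described by an exponent. We determine the limit of the minimax risk itself, for any fixed number of communities of unknown sizes and at every edge density from bounded degree to dense. The limit is given by a variational formula over belief propagation fixed points. Convergence holds at every signal strength if the lower bound on the group proportions tends to zero, and for all but countably many positive values of that bound. The known exponent is recovered as the signal grows.

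*Key words and phrases:* background nodes, Bethe entropy, community extraction, minimax risk.

## 1. Introduction

Many networks contain nodes that belong to no community. Zhao et al. (2011) proposed to extract the communities and leave these nodes as background. The minimax theory of this task is due to Yuan, Liu, Li and Ma, hereafter YLLM. They consider one community, whose proportion lies between $\beta$ and $1-\beta$, with edge probability $p$ inside it and $q$ elsewhere. Let $I$ be the Chernoff information between $\mathrm{Bern}(p)$ and $\mathrm{Bern}(q)$. Their main result assumes $\beta^2nI/\log(1/\beta)\to\infty$, with further conditions if $p/q$ tends to $1$ or $\infty$, and states that the minimax misclassification rate is
$$\exp\{-(1+o(1))\beta nI\}.\tag{1.1}$$

Other sharp results on worst-case error also concern strong signals. Error exponents for stochastic block models (SBMs) were obtained by Zhang and Zhou (2016), Yun and Proutiere (2016) and Liu et al. (2026). Zhou and Li (2018) determined the risk up to a constant factor. Hajek et al. (2017) found when one hidden community can be recovered consistently. None of these results identifies the risk when $nI$ is bounded.

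For bounded signals the literature is mainly Bayesian, with independent labels drawn from a known law. Decelle et al. (2011) and, for one community, Montanari (2015) predicted the optimal error by the cavity method. For diverging degrees and their Gaussian analogue, the mutual information and mean squared error were found by Deshpande et al. (2017) and Lelarge and Miolane (2019). For bounded degrees, the predicted mutual information was established for disassortative models (Coja-Oghlan et al., 2018) and two symmetric communities (Yu and Polyanskiy, 2024). For other two-community models, Dominguez and Mourrat (2024a,b) proved a one-sided bound and showed that the limit, if it exists, is a critical value of the Bethe functional. The extraction model is neither disassortative nor symmetric.

In this paper we show that the minimax risk converges to
$$\sup_{\pi:\ \min_x\pi_x\ge\beta}R(\pi,1),$$
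where $R(\pi,1)$ is the error of an explicit experiment on a single node. This holds for any number of communities and for sparse and dense networks alike, apart from countably many positive $\beta$, at which we give two-sided bounds. Unlike in (1.1), the smallest community need not be the least favorable one.

Three difficulties arise. First, the labels are arbitrary, the group sizes are unknown, and some communities may be indistinguishable from one another. We show that an oracle supplying $o(n)$ bits can be replaced by a posterior simulation of that oracle, at the cost of permuting the communities. Second, the optimal error may jump as the signal varies. We control the jumps by padding the network with background nodes. Third, we need the Bayes error as an intermediate quantity. The results above do not supply it for our model, so we derive it in full.

Section 2 introduces the model and the formula, and Section 3 states the results. Section 4 concludes. All proofs are in the Supplementary Material.

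## 2. The model and the variational formula

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$ and let $\mathbb S$ be the probability simplex in $\mathbb R^K$. We write $\lambda(\varphi)=\int\varphi\,d\lambda$, $\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise product. Entropy and mutual information are $H(\cdot)$ and $I(\cdot\,;\cdot)$. Constants $c,C>0$ may change from line to line.

For $\pi\in\mathbb S$, let $\mathcal M_\pi$ be the weakly compact set of probability measures on $\mathbb S$ with mean $\pi$. Write $\lambda\preceq\lambda'$ if $\lambda(\varphi)\le\lambda'(\varphi)$ for all continuous convex $\varphi$. The largest element of $\mathcal M_\pi$, denoted by $\top$, puts mass $\pi_x$ on the $x$th vertex of $\mathbb S$. The functionals
$$h(\lambda)=-\int\sum_xu_x\log u_x\,\lambda(du),\qquad \mathrm{err}(\lambda)=\int(1-\max_xu_x)\,\lambda(du)$$
are continuous and nonincreasing for $\preceq$.

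### 2.2 SBM for community extraction

Fix $K\ge2$. Labels $1,\dots,K-1$ denote communities and label $K$ denotes the background. Given $\boldsymbol c\in[K]^n$, the edges $A_{ij}=A_{ji}\sim\mathrm{Bern}(P_{\boldsymbol c(i)\boldsymbol c(j)})$, $i<j$, are independent. For distinct $x,x'<K$,
$$P_{xx}=p,\qquad P_{xx'}=q',\qquad P_{xK}=P_{Kx}=P_{KK}=q,\qquad 0<q\le q'<p .$$
For $K=2$ we put $q'=q$, which gives the model of (1.1). For $K>2$ this is the block structure used in the simulations of YLLM.

### 2.3 A single-node experiment

The limit depends on three numbers $\delta\ge0$ and $\alpha>\alpha'\ge0$. Let $M$ be the matrix obtained from $P$ by replacing $(p,q',q)$ with $(\alpha,\alpha',0)$.

Let $\nu$ be a finite measure and $\xi\ge0$ a bounded function. *Observing the signal $\xi$ under $\nu$* means observing

- a Poisson process of intensity $\delta^{-2}(1+\delta\xi)\nu$, if $\delta>0$;
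- the measure $\xi\nu$ plus Gaussian white noise with variance measure $\nu$, if $\delta=0$.

If $\nu$ is a single atom of mass $y$, we say that the number $\xi$ is observed for time $y$.

Now let $\nu$ be a measure on $\mathbb S$. In the *single-node experiment* we draw $X\sim\pi$ and observe $u\mapsto(Mu)_X$ under $\nu$. Let $T(\nu)\in\mathcal M_\pi$ be the law of the posterior distribution of $X$. Put
$$g(z)=\delta^{-2}\{(1+\delta z)\log(1+\delta z)-\delta z\},$$
with $g(z)=z^2/2$ if $\delta=0$. For signed measures define
$$B(\Delta,\Delta')=\iint g(u^{\mathsf T}Mv)\,\Delta(du)\Delta'(dv),\qquad Q(\Delta)=B(\Delta,\Delta).$$

For $t>0$, call $\mu\in\mathcal M_\pi$ *optimal at level $t$* if it maximizes the Bethe entropy
$$\Psi_t(\lambda)=h(T(t\lambda))-\tfrac t2\,Q(\top-\lambda)$$
among the solutions of $\lambda=T(t\lambda)$. Optimal measures form a nonempty compact set (Section S1). Define
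$$R(\pi,t)=\min_{\mu\text{ optimal at level }t}\mathrm{err}(\mu),\qquad R_\beta(t)=\sup_{\pi\in\mathbb S_\beta}R(\pi,t),\tag{2.1}$$
where $\mathbb S_\beta=\{\pi\in\mathbb S:\min_x\pi_x\ge\beta\}$. Level $t$ corresponds to multiplying the number of nodes by $t$. It is the same as level $1$ with the parameters
$$(\delta/\sqrt t,\ \sqrt t\,\alpha,\ \sqrt t\,\alpha').\tag{2.2}$$

## 3. Theoretical results

### 3.1 Parameter space and loss function

For $\beta_n\in[0,1/K]$, let $\Theta_n$ consist of the label vectors in which every label occurs at least $\lfloor\beta_nn\rfloor-1$ times. The loss and the minimax risk are
$$\ell(\boldsymbol c,\hat{\boldsymbol c})=\min_\sigma\frac1n\sum_{i=1}^n\mathbb I\{\boldsymbol c(i)\ne\sigma(\hat{\boldsymbol c}(i))\},\qquad \mathcal R_n=\mathcal R(n,P,\beta_n)=\inf_{\hat{\boldsymbol c}}\sup_{\boldsymbol c\in\Theta_n}\mathbb E\,\ell(\boldsymbol c,\hat{\boldsymbol c}).$$
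Here $\sigma$ ranges over the permutations of $[K]$ that fix $K$, and estimators may be randomized. For $K=2$ the parameter space and loss are those of YLLM.

### 3.2 Asymptotic minimax risk

**Assumption 1.** *As $n\to\infty$, $q$ stays bounded away from $1$, $\beta_n\to\beta\in[0,1/K]$, and*
$$\sqrt{\frac{1-q}{nq}}\to\delta,\qquad\frac{\sqrt n\,(p-q)}{\sqrt{q(1-q)}}\to\alpha,\qquad\frac{\sqrt n\,(q'-q)}{\sqrt{q(1-q)}}\to\alpha',$$
*where $\delta<\infty$ and $0\le\alpha'<\alpha<\infty$.*

**Remark 1.** Bounded degrees correspond to $\delta>0$ and diverging degrees to $\delta=0$. YLLM assume throughout that $K=2$ and $1/n\ll p<1-\epsilon_0$. In that setting, if $nI$ stays between two positive constants, then $p/q\to1$, and Assumption 1 holds along subsequences with $\delta=0$ and $\alpha^2=8\lim nI$. Their signal condition excludes all these sequences.

We begin with an auxiliary result for random labels.

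**Proposition 1.** *Let Assumption 1 hold and let $\pi\in\mathbb S$. Then $R(\pi,\cdot)$ is nonincreasing. Consider $m$ nodes, $m/n\to\tau\in(0,1]$, with independent labels of law $\pi$ and edge probabilities $P$. Reveal each label independently with probability $\varepsilon$, and let $b_n(\varepsilon)$ be the Bayes probability of misclassifying node $1$. If, along a subsequence, $b_n(\varepsilon)\to b(\varepsilon)$ for all rational $\varepsilon\in(0,1)$, then*
$$R(\pi,\tau+)\le b(0+)\le R(\pi,\tau).$$

The next two theorems are our main results. They involve no prior and no revealed labels.

**Theorem 1.** *Under Assumption 1, $\limsup_n\mathcal R_n\le R_\beta(1-)$.*

**Theorem 2.** *Under Assumption 1, $\liminf_n\mathcal R_n\ge R_\beta(1+)$.*

The bounds are the one-sided limits of the same monotone function, and they combine as follows.

**Corollary 1.** *Under Assumption 1,*
$$\lim_{n\to\infty}\ \inf_{\hat{\boldsymbol c}}\sup_{\boldsymbol c\in\Theta_n}\mathbb E\,\ell(\boldsymbol c,\hat{\boldsymbol c})=R_\beta(1)>0\tag{3.1}$$
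*in each of the following cases:*

1. *$\beta=0$;*
2. *$\beta$ lies outside a countable set determined by $(K,\delta,\alpha,\alpha')$;*
3. *$K=2$ and $\beta<R_0(1)$, in which case the limit equals $R_0(1)$.*

*For each fixed $\beta$, (3.1) also holds at all but countably many points of every curve (2.2).*

**Remark 2.** The rate (1.1) is determined by the smallest admissible community. Case 3 shows that at bounded signal the risk does not depend on $\beta$ once $\beta$ is small.

### 3.3 Single extraction and strong signals

In the setting of Remark 1 the formula is scalar. Let $i_\rho(\gamma)=I(\zeta;\sqrt\gamma\,\zeta+N)$, where $\zeta\sim\mathrm{Bern}(\rho)$ and $N\sim N(0,1)$ are independent. Let $\Phi$ be the standard normal distribution function.

**Corollary 2.** *Let $K=2$ and $\delta=0$. For $\rho\in(0,1)$, put $l_\rho=\log\{(1-\rho)/\rho\}$, and let $\gamma_\rho$ be the largest minimizer of $i_\rho(\gamma)+(\alpha^2\rho-\gamma)^2/(4\alpha^2)$ on $[0,\alpha^2\rho]$. Then*
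$$R_\beta(1)=\sup_{\rho\in[\beta,1-\beta]\cap(0,1)}\left\{\rho\,\Phi\Big(\frac{l_\rho}{\sqrt{\gamma_\rho}}-\frac{\sqrt{\gamma_\rho}}2\Big)+(1-\rho)\,\Phi\Big(-\frac{l_\rho}{\sqrt{\gamma_\rho}}-\frac{\sqrt{\gamma_\rho}}2\Big)\right\}.$$

To describe strong signals, define for $\omega\in[0,1]$
$$D_\omega(\xi,\xi')=\delta^{-2}\{1+\delta\omega\xi+\delta(1-\omega)\xi'-(1+\delta\xi)^\omega(1+\delta\xi')^{1-\omega}\},$$
with $D_\omega(\xi,\xi')=\omega(1-\omega)(\xi-\xi')^2/2$ if $\delta=0$.

**Corollary 3.** *For every $K\ge2$ and $\beta\in(0,1/K]$,*
$$\lim_{t\to\infty}-\frac1t\log R_\beta(t)=\beta\min_{x\ne x'}\max_{\omega\in[0,1]}\sum_{k<K}D_\omega(M_{xk},M_{x'k}).$$

For $K=2$ the right side is $\beta\max_\omega D_\omega(\alpha,0)=\beta\lim nI$, the exponent in (1.1).

## 4. Conclusion

We have found the limiting minimax risk of community extraction at bounded signal strength, for any fixed number of communities. Several questions remain. The upper bound uses the knowledge of $P$ and does not give a polynomial-time algorithm. If $R_\beta$ jumps at $1$, we only locate the risk between its two one-sided limits. We have not treated $nq\to0$ or communities with different internal densities.

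## Supplementary Material

Sections S1–S4 prove Proposition 1, Sections S5 and S6 prove the theorems, and Section S7 proves the corollaries.

Several tools are borrowed. Adding one node is the scheme of Aizenman et al. (2003). Revealing labels to decorrelate a posterior goes back to Montanari (2008). Both were combined with interpolation by Coja-Oghlan et al. (2018). Lemma 5 is close to results of Barbier and Panchenko (2022) and Dominguez and Mourrat (2024b). Monotone iteration of a potential is familiar from coding theory (Kumar et al., 2014). The edge replacement in Section S4 is a Lindeberg argument, as in Deshpande et al. (2017).

### S1. The single-node experiment

In Sections S1–S4 we delete the labels with $\pi_x=0$; the case of one remaining label is trivial. We use only that $M$ is positive semidefinite, has nonnegative entries, and satisfies $a^{\mathsf T}Ma>0$ for every nonzero $a$ with zero sum. These properties survive the deletion. By (2.2) we may work at level $1$.

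Let $L(\xi)$ be the likelihood ratio of the signal $\xi$ against the signal $0$, and let $\mathbb E_0$ be expectation under the latter. For every $\delta\ge0$, direct computation gives
$$\mathbb E_0L(\xi)L(\xi')=e^{\nu(\xi\xi')},\qquad\mathbb E_0\frac{L(\xi)^2}{L(\xi')}=\exp\nu\Big(\frac{(\xi-\xi')^2}{1+\delta\xi'}\Big).\tag{S1}$$

Let $L_x$ be the likelihood ratio of $u\mapsto(Mu)_x$. If $G(z)=\|z\|_1\varphi(z/\|z\|_1)$, then $T(\nu)(\varphi)=\mathbb E_0G(\pi\circ L)$. The vector $\log L$ is Gaussian, or shifted compound Poisson with bounded jumps. Its characteristics are integrals of continuous functions against $\nu$. Hence $T$ is weakly continuous, and the Gaussian or Poisson differentiation formula gives, along $\nu+y\Delta$,
$$\frac d{dy}\mathbb E_0G(\pi\circ L)=\int\mathbb E_0(\mathcal A_uG)(\pi\circ L)\,\Delta(du).\tag{S2}$$
Here
$$\mathcal A_uG(z)=\delta^{-2}\{G(z+\delta z\circ Mu)-G(z)-\delta\nabla G(z)\cdot(z\circ Mu)\},$$
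with $\mathcal A_uG=\frac12\partial^2_{z\circ Mu}G$ if $\delta=0$. The formula holds for smooth $G$ on $(0,\infty)^K$ whose derivatives grow at most polynomially in the $z_x$ and $1/z_x$.

When $\varphi$ is the entropy, $\mathcal A_uG$ is homogeneous of degree one and equals $g(v^{\mathsf T}Mu)-\sum_xv_xg((Mu)_x)$ at $v\in\mathbb S$. Therefore
$$\frac d{dy}h(T(\nu+y\Delta))=-B(\top-T(\nu+y\Delta),\Delta).\tag{S3}$$
The same computation applies to any finitely valued unknown $X$. Observing $\xi(X)$ for a longer time lowers the conditional entropy of $X$ at the rate
$$\mathbb E\{g(\xi)-g(\mathbb E[\xi\mid\text{data}])\}.\tag{S4}$$
These are the identities of Guo et al. (2005, 2008).

Write $\Delta\succeq0$ if $\Delta$ is a nonnegative multiple of some $\lambda'-\lambda$ with $\lambda\preceq\lambda'$. If $\pm\Delta\succeq0$, put $|\Delta|=|\int\|u\|^2d\Delta|$.

**Lemma 1.** *Let $\Delta,\Delta'\succeq0$. Then $B(\Delta,\Delta')\ge0$, and $Q(\Delta)\ge c|\Delta|^2$ with $c$ independent of $\pi$. If $\nu$ and $\nu+\Delta$ are nonnegative measures, then $T(\nu)\preceq T(\nu+\Delta)$.*

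*Proof.* By Strassen (1965), if $\lambda\preceq\lambda'$ there are $U\sim\lambda$ and $U'\sim\lambda'$ with $\mathbb E[U'\mid U]=U$. Thus $|\lambda'-\lambda|=\mathbb E\|U'-U\|^2$, which controls the weak distance. Taylor's formula gives
$$\Delta(\varphi)=\int\partial_a^2\varphi(u)\,m_\Delta(du,da),\tag{S5}$$
where $m_\Delta\ge0$ has mass $|\Delta|/2$ and $a$ ranges over unit vectors with zero sum. Hence $B(\Delta,\Delta')$ is the integral against $m_\Delta\otimes m_{\Delta'}$ of
$$\partial_a^2\partial_{a'}^2\,g(u^{\mathsf T}Mv)=\frac{2\{(1+\delta u^{\mathsf T}Mv)\,a^{\mathsf T}Ma'-\delta(a^{\mathsf T}Mv)(u^{\mathsf T}Ma')\}^2}{(1+\delta u^{\mathsf T}Mv)^3}\ge0 .$$
When $(u,a)=(v,a')$, the braces are at least $a^{\mathsf T}Ma>0$, by Cauchy–Schwarz. By compactness, the pairs $(u,a)$ can be split into finitely many cells such that the kernel is at least $c$ when both arguments lie in one cell. So $Q(\Delta)\ge c\sum m_\Delta(\text{cell})^2\ge c'|\Delta|^2$.

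If $\varphi$ is smooth and convex, then $G$ is convex, and so is $u\mapsto\mathcal A_uG(z)$. Thus (S2) is nonnegative. Uniform approximation extends the conclusion to continuous convex $\varphi$. ∎

Monotone sequences in $\mathcal M_\pi$ converge, because convex functions span a dense subspace of $C(\mathbb S)$. Iterating $T$ from $\top$ therefore yields a fixed point. By continuity, the optimal measures form a nonempty compact set.

Fix an optimal $\mu$. For $s\in[0,1]$ put
$$T_s\lambda=T(s\lambda+(1-s)\mu),\qquad S_s(\lambda)=h(T_s\lambda)-\tfrac s2Q(\top-\lambda).$$
Then $T_s$ is monotone, $T_s\mu=\mu$ and $S_1=\Psi_1$.

**Lemma 2.** *If $\lambda$ and $T_s\lambda$ are comparable, then $T_s^k\lambda$ converges monotonically to a fixed point $\lambda^\infty$ of $T_s$, and $S_s(\lambda)\le S_s(\lambda^\infty)$.*

*Proof.* Let $\Delta=T_s\lambda-\lambda$ and $\lambda_y=\lambda+y\Delta$. By (S3),
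$$\frac d{dy}S_s(\lambda_y)=sB(T_s\lambda_y-\lambda_y,\Delta).$$
If $\Delta\succeq0$, then $T_s\lambda_y\succeq T_s\lambda\succeq\lambda_y$ for $y\in[0,1]$, so the derivative is nonnegative. If $-\Delta\succeq0$, both signs reverse. Hence $S_s(T_s\lambda)\ge S_s(\lambda)$, and we iterate. ∎

**Lemma 3.** *There is $c_0>0$ such that, for every $s<1$, each fixed point $\lambda\ne\mu$ of $T_s$ that is comparable with $\mu$ satisfies*
$$S_s(\lambda)<S_s(\mu),\qquad|\lambda-\mu|\ge c_0(1-s).$$

*Proof.* Necessarily $s>0$. Let $\Delta=\lambda-\mu$. The measure $\mu+s\Delta$ is comparable with its image $T(\mu+s\Delta)=\lambda$. Lemma 2 and the optimality of $\mu$ give $S_1(\mu+s\Delta)\le S_1(\mu)$. Expanding $Q$,
$$S_s(\lambda)-S_s(\mu)=S_1(\mu+s\Delta)-S_1(\mu)-\tfrac12s(1-s)Q(\Delta)<0 .$$

Next let $f(y)=h(T(\mu+y\Delta))$. By (S3), $f'(y)=T(\mu+y\Delta)(\varphi)-\top(\varphi)$, where $\varphi(v)=\int g(v^{\mathsf T}Mu)\Delta(du)$. By (S5), the derivatives of $\varphi$ up to order four are $O(|\Delta|)$. For the corresponding $G$, those of $w\mapsto G(z\circ w)$ are therefore $O(|\Delta|\,\|z\|_1)$ on compact subsets of $(0,\infty)^K$. Applying (S2) and (S5) twice, and using $\mathbb E_0\|\pi\circ L\|_1=1$, we get $|f'''|\le C|\Delta|^3$.

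The two fixed point equations give $f'(s)-f'(0)=Q(\Delta)$. So $f''\ge Q(\Delta)/s-C|\Delta|^3$ on $[0,s]$. Consequently
$$0\ge S_1(\mu+s\Delta)-S_1(\mu)=f(s)-f(0)-sf'(0)-\frac{s^2}2Q(\Delta)\ge\frac{s^2}2\Big\{\frac{1-s}sQ(\Delta)-C|\Delta|^3\Big\}.$$
Lemma 1 completes the proof. ∎

### S2. An interpolating network

For $\theta=(s,r,\varepsilon)$, with $s,r$ in a bounded range, draw $X_1,\dots,X_n$ independently from $\pi$. The data $D$ have three conditionally independent parts:

- each $M_{X_iX_j}$, $i<j$, is observed for time $s/n$;
- each $X_i$ is observed through the single-node experiment with measure $r\mu$;
- each $X_i$ is revealed with probability $\varepsilon$.

Let $H_n(\theta)=H(X\mid D)$. Let $u_i$ be the posterior law of $X_i$, and let $\lambda_n(\theta)$ be the law of $u_1$. By Jensen's inequality, $\lambda_n$ increases in each coordinate of $\theta$. By (S4) and the chain rule,
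$$\begin{gathered}-\partial_sH_n=\frac{n-1}2\,\mathbb E\{g(M_{X_1X_2})-g(\mathbb E[M_{X_1X_2}\mid D])\},\\ -\partial_rH_n=nB(\top-\lambda_n,\mu),\qquad-\partial_\varepsilon H_n=\frac{nh(\lambda_n)}{1-\varepsilon}.\end{gathered}\tag{S6}$$
The last quantity is $n$ times the entropy of $X_1$ given all data except its own revelation, so it is nonincreasing in $\varepsilon$. Thus $H_n/n$ is convex in $\varepsilon$, and Lipschitz in $\theta$ uniformly in $n$.

Suppose a bounded signal depending on one label is observed under a measure of mass $\eta$. By (S1), the $K$ possible laws are within $C\sqrt\eta$ of each other in total variation. They therefore share a common part of mass at least $1-C_1\sqrt\eta$, and the observation can be simulated by revealing the label with probability $C_1\sqrt\eta$. This gives
$$\lambda_n(s,r+\eta,\varepsilon)\preceq\lambda_n(s,r,\varepsilon+C_1\sqrt\eta),\tag{S7}$$
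$$\lambda_m(s,r,\varepsilon)\preceq\lambda_n(s,r,\varepsilon+C_1\sqrt{1-n/m}),\qquad m\ge n.\tag{S8}$$
For (S8), first reveal the last $m-n$ labels.

Let $H_b$ be the binary entropy function. For $w\in(0,1)^K$ define the concave function
$$J_w(u)=H_b(u\cdot w)-\sum_xu_xH_b(w_x).$$
Independently for each $i$, let $Y_i$ be a $\mathrm{Bern}(w_{X_i})$ variable with probability $\eta$, and blank otherwise.

**Lemma 4.** *A probability measure on $\mathbb S$ is determined by its mean and the integrals of all $J_w$. Moreover,*
$$\lambda_n(s,r,\varepsilon+\eta)(J_w)\le\frac{I(X;Y\mid D)}{n\eta}\le\lambda_n(s,r,\varepsilon)(J_w).\tag{S9}$$
*The analogous inequalities hold for the Bernoulli network of Proposition 1.*

*Proof.* The given quantities determine the integral of $H_b(u\cdot w)$. Put $w=\frac13\mathbf 1+yv$ and differentiate at $y=0$. No derivative of $H_b$ vanishes at $1/3$, so all moments are determined.

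By the chain rule, $I(X;Y\mid D)=\eta\sum_i\mathbb EJ_w(\mathbb P(X_i\in\cdot\mid D,Y_1,\dots,Y_{i-1}))$. The conditioning data contain $D$ and can be simulated from the data with revelation probability $\varepsilon+\eta$. Concavity gives (S9). ∎

Put $\eta_n=n^{-1/4}$. Call $\theta$ *$n$-stable* if
$$|\lambda_n(s,r,\varepsilon+\eta_n)-\lambda_n(s,r,\varepsilon)|\le n^{-1/8}.$$
The left side is an increment of a monotone function of $\varepsilon$ with values in $[0,1]$, so its integral over $\varepsilon$ is at most $\eta_n$. For fixed $(s,r)$, the unstable values $\varepsilon\le1-\eta_n$ thus have measure at most $n^{-1/8}$.

A *state at $(s,\varepsilon)$* is a subsequential limit of $\lambda_n(\theta_n)$, where $\theta_n=(s_n,r_n,\varepsilon_n)$ is $n$-stable and tends to $(s,1-s,\varepsilon)$.

**Lemma 5.** *Along a sequence defining a state $\lambda$ at $(s,\varepsilon)$:*

(a) $\lambda=(1-\varepsilon)T_s\lambda+\varepsilon\top$;

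(b) $n^{-1}(\partial_s-\partial_r)H_n(\theta_n)\to\frac12\{Q(\lambda-\mu)-Q(\top-\mu)\}$;

(c) *with $\theta_n^+=(s_n(n+1)/n,r_n,\varepsilon_n)$,*
$$\limsup\{H_{n+1}(\theta_n^+)-H_n(\theta_n^+)\}\le S_s(\lambda)-\varepsilon h(T_s\lambda).$$

*Proof. Step 1: decorrelation.* Let $D^+$ consist of $D$ and a further independent revelation with probability $\eta_n$. If $D'$ contains $D$ and can be simulated from $D^+$, then stability and the martingale property give
$$\mathbb E\|\mathbb P(X_1\in\cdot\mid D')-u_1\|^2\le n^{-1/8}.\tag{S10}$$
With probability tending to one, $D^+$ supplies the label of a uniformly chosen node. By exchangeability,
$$\mathbb E\|\mathbb P((X_1,X_2)\in\cdot\mid D)-u_1\otimes u_2\|_1\to0.\tag{S11}$$

*Step 2: a variance bound.* We claim that $\iota(X,D)=-\log\mathbb P(X\mid D)$ has variance $O(n)$. It is a function of independent variables, one for each node and one noise variable for each pair. By the Efron–Stein inequality, it suffices to sum the mean squared changes of $\iota$ when one pair or one node is deleted.

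Deleting a pair changes $\iota$ by at most $2\max_{x,x'}|\log L(M_{xx'})|$, which has second moment $O(1/n)$.

Deleting node $i$, together with all data $O$ involving it, changes $\iota$ by $\log\mathbb P(X_i\mid X_{-i},D)+\log\varrho$. Here $\varrho=p(O\mid X_{-i})/p(O\mid D_{-i})$, and $D_{-i}$ denotes the remaining data. The first term has second moment at most $K$. We have $\mathbb E\varrho^{-1}\le1$. Also $\mathbb E\varrho\le C$, by (S1) and the joint convexity of $(a,b)\mapsto a^2/b$. Since $\log^2\varrho\le\varrho+\varrho^{-1}$, the claim follows. The same proof applies to $\iota(X,(D,Y))$.

*Step 3: concentration.* Let $\Lambda_n$ be the empirical measure of $u_1,\dots,u_n$, and take $Y$ as in Lemma 4 with $\eta=\eta_n$. Put
$$V_n=(n\eta_n)^{-1}\,\mathbb E[\iota(X,D)-\iota(X,(D,Y))\mid D].$$
Then $\mathrm{Var}\,V_n\to0$ by Step 2, and $\mathbb EV_n\to\lambda(J_w)$ by (S9) and stability. Now $n\eta_nV_n$ is the mutual information of $X$ and $Y$ under the posterior. The $Y_i$ are independent given $X$, so $V_n\le\Lambda_n(J_w)$. Both sides have means tending to $\lambda(J_w)$, and hence $\Lambda_n(J_w)\to\lambda(J_w)$ in $L^1$. The mean of $\Lambda_n$ tends to $\pi$ by the law of large numbers. By Lemma 4 and compactness, $\Lambda_n\to\lambda$ in probability.

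Together with (S11) and (S6), this gives
$$-n^{-1}\partial_sH_n\to\tfrac12\{Q(\top)-Q(\lambda)\},\qquad-n^{-1}\partial_rH_n\to B(\top-\lambda,\mu).\tag{S12}$$
Part (b) follows by expanding $Q$.

*Step 4: adding a node.* Add a node $0$ with its own side data. Let $O$ be its observations with the other nodes, each for time $s_n/n$. The result is the network with $n+1$ nodes and parameter $\theta_n^+$.

Write $\langle\cdot\rangle$ for the posterior average given $D$. Given $D$ and $X_0=x$, the likelihood ratio of $O$ is $\langle L(\xi)\rangle$, where $\xi_j=M_{xX_j}$. Let $\bar\xi_j=(Mu_j)_x$, and let $\xi'$ be an independent posterior copy of $\xi$. By (S1),
$$\mathbb E_0\{\langle L(\xi)\rangle-L(\bar\xi)\}^2=\langle e^{s_n\xi\cdot\xi'/n}\rangle-2\langle e^{s_n\xi\cdot\bar\xi/n}\rangle+e^{s_n\bar\xi\cdot\bar\xi/n}.$$
This tends to zero in mean by (S11). The ratios $L(\bar\xi)$ define the single-node experiment with measure $s_n\Lambda_n$. By Step 3, the law of the posterior of $X_0$ therefore tends to $(1-\varepsilon)T_s\lambda+\varepsilon\top$.

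Since $C_1\sqrt{s_n/n}\le\eta_n$ for large $n$, the label $X_0$ and all new data can be simulated from $D^+$. By (S10), the law of the posterior of $X_1$ in the enlarged network still tends to $\lambda$. Nodes $0$ and $1$ are exchangeable, which proves (a).

Finally, the chain rule gives
$$H_{n+1}(\theta_n^+)-H_n(\theta_n)=H(X_0\mid\text{all data})-I(X;O\mid D,X_0).$$
By (S4) and (S10), the right side tends to $(1-\varepsilon)h(T_s\lambda)-sB(\top,\top-\lambda)$. By (S6) and Jensen's inequality, $-\partial_sH_n$ is nonincreasing in $s$. So (S12) gives
$$H_n(\theta_n)-H_n(\theta_n^+)\le\tfrac s2\{Q(\top)-Q(\lambda)\}+o(1).$$
Adding the two relations proves (c). ∎

Abbreviate $H_n(s,\varepsilon)=H_n(s,1-s,\varepsilon)$, and likewise for $\lambda_n$. Put
$$\bar H_n(s,\varepsilon)=\int_0^1H_n(s,\varepsilon+yn^{-1/16})\,dy=H_n(s,\varepsilon)+o(n).$$
Unstable values occupy a vanishing fraction of the averaging window. Changing the window from $n^{-1/16}$ to $(n+1)^{-1/16}$ changes the average by $o(1)$, and the increments in (c) are uniformly bounded. We can therefore choose $n$-stable parameters $\theta_n=(sn/(n+1),1-s,\varepsilon+o(1))$ such that
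$$\bar H_{n+1}(s,\varepsilon)-\bar H_n(s,\varepsilon)\le H_{n+1}(\theta_n^+)-H_n(\theta_n^+)+o(1).\tag{S13}$$

### S3. The posterior along the interpolation

**Lemma 6.** *Let $s\in[0,1)$. Then $H_n(s,0)/n\to S_s(\mu)$. For $\varepsilon>0$, every limit point of $\lambda_n(s,\varepsilon)$ dominates $\mu$, and these limit points tend uniformly to $\mu$ as $\varepsilon\downarrow0$.*

*Proof.* Call $s$ *good* if

- (G1) $\liminf H_n(s,0)/n\ge S_s(\mu)$;
- (G2) for every $\varepsilon>0$, all limit points of $\lambda_n(s,\varepsilon)$ dominate $\mu$.

At $s=0$ the nodes are independent, so $0$ is good. Let $s_0\in[0,1)$, and suppose all $s<s_0$ are good. We show that some interval $[s_0,s_1]$ with $s_1>s_0$ is good. It follows that all of $[0,1)$ is good.

Property (G1) holds at $s_0$ by the Lipschitz bound. Next, use (S7) and monotonicity to compare with a good value just below $s_0$, or with $0$ if $s_0=0$. We obtain
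$$\text{every limit point of }\lambda_n(\theta_n)\text{ dominates }\mu\tag{S14}$$
whenever $\theta_n\to(s,1-s,\varepsilon)$ with $s\ge s_0$ and $\varepsilon>C_1\sqrt{s-s_0}$.

*Step 1: a small revelation keeps the posterior law near $\mu$.* Sum (S13) over $n$ and apply Lemma 5(c). For small $\varepsilon>0$, this yields a state $\lambda_\varepsilon$ at $(s_0,\varepsilon)$ with
$$\limsup H_n(s_0,\varepsilon)/n\le S_{s_0}(\lambda_\varepsilon)-\varepsilon h(T_{s_0}\lambda_\varepsilon).$$
We have $\lambda_\varepsilon\succeq\mu$ by (S14), and $\lambda_\varepsilon\succeq T_{s_0}\lambda_\varepsilon$ by Lemma 5(a). Lemmas 2 and 3 give $S_{s_0}(\lambda_\varepsilon)\le S_{s_0}(\mu)$. On the other hand, (G1) gives $S_{s_0}(\lambda_\varepsilon)\ge S_{s_0}(\mu)-C\varepsilon$.

Any limit point of $\lambda_\varepsilon$ as $\varepsilon\downarrow0$ is thus a fixed point above $\mu$ with the same value of $S_{s_0}$. By Lemma 3 it equals $\mu$. Hence
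$$\liminf_n\{H_n(s_0,0)-H_n(s_0,\varepsilon)\}/n\ge\varepsilon h(\mu)-o(\varepsilon).$$

Put $\eta=\varepsilon^2$. Let $\theta_n\to(s,1-s,\eta)$ with $s_0\le s\le s_0+\eta^3$, and let $\lambda$ be a limit point of $\lambda_n(\theta_n)$. By (S6), convexity in the revelation probability and the Lipschitz bound,
$$\frac{h(\lambda)}{1-\eta}\ge\frac{\varepsilon h(\mu)-o(\varepsilon)-C\eta}{\varepsilon-\eta}=h(\mu)-o(1).$$
For small $\eta$, (S14) also gives $\lambda\succeq\mu$. The entropy plus $\|u\|^2/2$ is concave on $\mathbb S$. Therefore, uniformly over all such $\lambda$,
$$\lambda\succeq\mu,\qquad|\lambda-\mu|\le2\{h(\mu)-h(\lambda)\}\to0\quad(\eta\downarrow0).\tag{S15}$$
Fix $\eta$ so small that $s_1=s_0+\eta^3<1$ and this bound is below $c_0(1-s_1)$. From now on let $s\in[s_0,s_1]$.

*Step 2: every state $\lambda$ at $(s,0)$ satisfies $\lambda\preceq\mu$.* In the sequence defining $\lambda$, raise the revelation probability to a stable value tending to $\eta$. A further subsequence gives a state $\lambda^+\succeq\lambda$ at $(s,\eta)$, which satisfies (S15). By Lemma 5(a), $T_s\lambda^+\preceq\lambda^+$. So the iterates of $\lambda^+$ decrease to a fixed point $\lambda^\infty$, which dominates the fixed points $\lambda$ and $\mu$. Since
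$$|\lambda^\infty-\mu|\le|\lambda^+-\mu|<c_0(1-s),$$
Lemma 3 forces $\lambda^\infty=\mu$.

*Step 3: (G1) holds at $s$.* By Step 2 and Lemma 1, $Q(\lambda-\mu)\ge0$ for every state at $(s,0)$. Lemma 5(b) gives
$$\liminf_n\frac1n\frac d{ds}\bar H_n(s,0)\ge-\tfrac12Q(\top-\mu)=\frac d{ds}S_s(\mu).$$
The derivatives are uniformly bounded. Integrate from $s_0$ and apply Fatou's lemma.

*Step 4: (G2) holds at $s$.* By (S13), Lemma 5(c), Step 2 and Lemma 3, the increments of $\bar H_n(s,0)$ have upper limit at most $S_s(\mu)$. With (G1), this gives $\bar H_n(s,0)/n\to S_s(\mu)$.

Averaging increments over short windows, we find $m_n\ge n$, with $m_n/n\to1$, at which the increment is at least $S_s(\mu)-o(1)$. Take $\theta_{m_n}$ from (S13). Every limit point $\lambda$ of $\lambda_{m_n}(\theta_{m_n})$ is a state at $(s,0)$ with $S_s(\lambda)\ge S_s(\mu)$. By Step 2 and Lemma 3 it equals $\mu$. By (S8), for each $\varepsilon>0$ and all large $n$, $\lambda_{m_n}(\theta_{m_n})\preceq\lambda_n(s,\varepsilon)$. This proves (G2).

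Thus every $s<1$ is good. The remaining assertions are Step 4 and (S15) with $s_0=s$. ∎

Letting $s\uparrow1$ and rescaling, we also obtain
$$\Psi_t(\mu)\ge0\quad\text{for every $\mu$ optimal at level $t$}.\tag{S16}$$

### S4. Proof of Proposition 1

Let $\mu_\tau$ and $\mu_t$ be optimal at levels $0<\tau<t$. Take a subsequence along which $\lambda_m(\tau,0,\varepsilon)\to\lambda(\varepsilon)$ for all rational $\varepsilon$. We claim that
$$\mu_\tau\preceq\lambda(0+)\preceq\mu_t.\tag{S17}$$
For the first inequality, rescale so that $\tau=1$. By (S7), $\lambda_m(1,0,\varepsilon)\succeq\lambda_m(s,1-s,\varepsilon/2)$ for $s$ near $1$, and Lemma 6 applies. For the second, rescale so that $t=1$. Then $\lambda_m(\tau,0,\varepsilon)\preceq\lambda_m(\tau,1-\tau,\varepsilon)$, and Lemma 6 applies again. In particular, $R(\pi,\cdot)$ is nonincreasing.

We now pass to the Bernoulli network. Write $P_{xx'}=q+\sqrt{q(1-q)/n}\,M^{(n)}_{xx'}$, so that $M^{(n)}\to M$. Let $k_n(\xi)$ be the Kullback–Leibler divergence of $\mathrm{Bern}(q+\sqrt{q(1-q)/n}\,\xi)$ from $\mathrm{Bern}(q)$. Displaying the parameter of $g$ as a subscript,
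$$nk_n(\xi)=(1-q)g_{\delta_n}(\xi)+q\,g_{-\delta_n'}(\xi),\qquad\delta_n^2=\frac{1-q}{nq},\quad\delta_n'^2=\frac q{n(1-q)}.$$
Here $\delta'_n\to0$, and $q\to0$ if $\delta>0$. So $nk_n\to g$ uniformly on bounded sets.

For random $\xi$, one edge carries information
$$\mathbb Ek_n(\xi)-k_n(\mathbb E\xi)=n^{-1}\{\mathbb Eg(\xi)-g(\mathbb E\xi)+o(1)\},$$
uniformly in the law of $\xi$. By (S4), the same expansion holds for observing $\xi$ for time $\tau/m$, because the posterior mean moves by $O(n^{-1/2})$ in $L^1$ during that time.

Replace the edges by these observations one pair at a time, and apply the expansions conditionally on all other data. Each replacement changes the conditional entropy of $X$ by $o(1/n)$. The total change is $o(n)$, with or without the data $Y$ of Lemma 4. So $I(X;Y\mid D)$ is the same in both models up to $o(n)$.

Let $\tilde\lambda(\varepsilon)$ be the limiting posterior laws in the Bernoulli network, along a further subsequence. By (S9),
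$$\tilde\lambda(\varepsilon+\eta)(J_w)\le\lambda(\varepsilon)(J_w),\qquad\lambda(\varepsilon+\eta)(J_w)\le\tilde\lambda(\varepsilon)(J_w).$$
Let $\varepsilon,\eta\downarrow0$. Lemma 4 gives $\tilde\lambda(0+)=\lambda(0+)$. Since $b(\varepsilon)=\mathrm{err}(\tilde\lambda(\varepsilon))$, the result follows from (S17). ∎

### S5. Proof of Theorem 1

The decision problem is finite, so $\mathcal R_n$ is the Bayes risk of a least favorable prior. The Bayes risk is concave in the prior and invariant under node permutations, so we may take this prior to be exchangeable. Let $X$ be drawn from it, with label proportions $\hat\pi$. Write $A_{[l]}$ for the network on the first $l$ nodes, and fix $\tau\in(0,1)$.

*Step 1: an oracle using $o(n)$ bits.* Fix a small rational $\varepsilon>0$. By compactness there is a finite subset of $\mathbb S_\beta$ with the following property. For large $n$, every possible $\hat\pi$ can be assigned a member $\pi$ of it with $\pi_x\le(1+\varepsilon/2)\hat\pi_x$ for all $x$.

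Let $m'=\lceil\tau n\rceil$ and $m=\lceil(1+\varepsilon)\tau n\rceil$. Draw multinomial counts $(N_x)$ with parameters $(m',\pi)$. With probability tending to one, $[m]$ contains at least $N_x$ nodes of each label $x$. On that event choose $N_x$ of them uniformly for each $x$, and call the union $V$. Otherwise let $V=[m']$. By exchangeability, given $\hat\pi$, the law of the labels on $V$ is within $o(1)$ of $\pi^{\otimes m'}$ in total variation.

Let $Z$ consist of $\hat\pi$, $V$, and the labels of $[m]$ revealed independently with probability $\varepsilon$. By Proposition 1, the average Bayes error on $[m]$ given $(A_{[m]},Z)$ is at most $R_\beta(\tau)+\varepsilon+o(1)$. Moreover,
$$H(Z)\le K\log(n+1)+\log\binom m{m'}+m\{H_b(\varepsilon)+\varepsilon\log K\}.$$
Now let $\varepsilon=\varepsilon_n\to0$ slowly. Then $m/n\to\tau$, $H(Z)=o(n)$, and the average error is at most $R_\beta(\tau)+o(1)$.

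*Step 2: a node whose edges the oracle does not help to predict.* Let $Z_k$ consist of $Z$ and the indices and labels of $k$ independent uniform nodes of $[m]$. For $k_*=\lceil\sqrt n\rceil$ we still have $H(Z_{k_*})=o(n)$. Put $O_l=(A_{l+1,j})_{j\le m}$. By the chain rule,
$$\sum_{m\le l<(1+\tau)n/2}I(Z_{k_*};O_l\mid A_{[l]})\le H(Z_{k_*}).$$
Choose $l$ for which the summand is $o(1)$.

For independent uniform $i,j\in[m]$, the terms $I(X_i;X_j\mid A_{[l]},Z_k,i,j)$, $0\le k<k_*$, telescope to a sum of at most $\log K$. Choose $k$ for which this term is $o(1)$. Put $\mathcal F=(A_{[l]},Z_k)$ and $u_j=\mathbb P(X_j\in\cdot\mid\mathcal F)$. Pinsker's inequality gives
$$\frac1{m^2}\sum_{i,j\le m}\mathbb E\|\mathbb P((X_i,X_j)\in\cdot\mid\mathcal F)-u_i\otimes u_j\|_1\to0.\tag{S18}$$

*Step 3: simulating the oracle.* The statistician draws $Z'$ from the conditional law of $Z_k$ given $A_{[l]}$. Let $\hat\pi'$ and $u'_j$ be computed from $(A_{[l]},Z')$ in the same way as $\hat\pi$ and $u_j$ are computed from $\mathcal F$. By the choice of $l$ and Pinsker's inequality, the two predictive laws of $O_l$ are at expected total variation distance $o(1)$.

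For a uniformly bounded vector $(\varphi_j)$, consider the statistic
$$W_\varphi=\prod_{j\le m}\Big\{1+\varphi_j\frac{A_{l+1,j}-q}{\sqrt{nq(1-q)}}\Big\}.$$
Given the labels, its mean is $\prod_j(1+\varphi_jM^{(n)}_{X_{l+1}X_j}/n)$. Its second moment is at most $(1+C/n)^m$, because $nq(1-q)$ is bounded below.

Given $\mathcal F$ and $X_1,\dots,X_l$, the law of $X_{l+1}$ is the vector of proportions among the last $n-l$ labels. This is within $o(1)$ of $\hat\pi$ in mean. Together with (S18), we get
$$\mathbb E[W_\varphi\mid\mathcal F]=\sum_x\hat\pi_x\exp\Big\{\frac1n\sum_{j\le m}\varphi_j(Mu_j)_x\Big\}+o(1),$$
where the supremum of the remainder over $\max_j|\varphi_j|\le C$ tends to zero in mean. The primed quantities satisfy the same relation. By the second moment bound, the two predictive means differ by at most a constant times the square root of the total variation distance.

All these bounds are uniform in $\varphi$, so we may take $\varphi_j=\varphi(u_j,u_j')$ for any continuous function $\varphi$. Let $\Gamma_n$ be the empirical measure of $(u_j,u'_j)_{j\le m}$. Its mean is $(\hat\pi,\hat\pi')+o_{\mathbb P}(1)$. Thus, for every limit in law $(\pi,\pi',\Gamma)$ of $(\hat\pi,\hat\pi',\Gamma_n)$, almost surely $\Gamma$ has mean $(\pi,\pi')$ and
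$$\sum_x\pi_xe^{\tau\Gamma(\varphi f_x)}=\sum_x\pi'_xe^{\tau\Gamma(\varphi f'_x)}\quad\text{for all continuous }\varphi,\tag{S19}$$
where $f_x(u,u')=(Mu)_x$ and $f'_x(u,u')=(Mu')_x$.

*Step 4: identification.* Regard the $f_x$ and $f'_x$ as elements of $L^2(\Gamma)$. Choose $\varphi$ so that $f\mapsto\Gamma(\varphi f)$ separates the distinct ones, and apply (S19) to all multiples of $\varphi$. Distinct exponentials are linearly independent, so
$$\sum_{x:f_x=f}\pi_x=\sum_{x:f'_x=f}\pi'_x\quad\text{for every }f.\tag{S20}$$
We have $f_K=f_K'=0$, whereas for $x<K$
$$\Gamma(f_x)=\alpha'(1-\pi_K)+(\alpha-\alpha')\pi_x,\tag{S21}$$
and likewise with primes. This is positive when $\pi_x>0$. Taking $f=0$ in (S20) therefore gives $\pi_K=\pi'_K$.

By (S21), all communities sharing one function $f$, primed or not, have the same proportion. By (S20), if that proportion is positive, there are equally many of them on each side. Hence there is a permutation $\sigma$ fixing $K$ such that $\pi'_{\sigma(x)}=\pi_x$ for all $x$, and $f'_{\sigma(x)}=f_x$ whenever $\pi_x>0$.

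Coordinates with zero mean vanish $\Gamma$-almost everywhere. The submatrix of $M$ on any set of communities is invertible and invariant under permutations. Thus $u'_{\sigma(x)}=u_x$ almost everywhere for all $x<K$, and then also for $x=K$. This holds for every limit, so
$$d_n:=\min_\sigma\frac1m\sum_{j\le m}\sum_x|u_j(x)-u'_j(\sigma(x))|\to0\quad\text{in mean}.$$

*Step 5: the estimator.* Set $\hat{\boldsymbol c}(j)=\arg\max_xu'_j(x)$ for $j\le m$, and $\hat{\boldsymbol c}(j)=K$ otherwise. The permutation attaining $d_n$ is a function of $(\mathcal F,Z')$. Given these variables, $X_j$ still has law $u_j$. By Step 1,
$$\mathcal R_n\le\mathbb E\,\ell(X,\hat{\boldsymbol c})\le\frac1n\sum_{j\le m}\mathbb E\{1-\max_xu_j(x)\}+2\mathbb Ed_n+1-\frac mn\le\tau R_\beta(\tau)+1-\tau+o(1).$$
Let $\tau\uparrow1$. ∎

### S6. Proof of Theorem 2

Pass to a subsequence attaining $\liminf\mathcal R_n$. Fix $\pi\in\mathbb S_\beta$ and choose $\pi^{(n)}\in\mathbb S_{\beta_n}$ tending to $\pi$. Draw $X=(X_1,\dots,X_m)$ from $\pi^{\otimes m}$, with counts $(N_x)$. Let $m/n\to1$ so slowly that, with probability tending to one, $N_x\le n\pi_x^{(n)}$ for all $x$. Choose the last $n-m$ labels as a function of the counts, so that the full vector belongs to $\Theta_n$ on this event.

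Take any estimator. Let $Z$ consist of its random seed, the counts, all edges not inside $[m]$, and the permutation attaining its loss. Each edge has divergence $O(1/n)$ from $\mathrm{Bern}(q)$, so
$$I(X;Z\mid A_{[m]})\le K\log(n+1)+C(n-m)+\log K!=o(n).$$

Let $\mathcal E_y$ denote the labels of $[m]$ revealed independently with probability $y$. By the chain rule,
$$\frac d{dy}I(\mathcal E_y;Z\mid A_{[m]})=\frac1{1-y}\sum_{i\le m}I(X_i;Z\mid A_{[m]},\mathcal E_y).$$
The integral of the left side is $o(n)$. So for fixed $\varepsilon>0$ there is $y\in[0,\varepsilon]$ at which the sum is $o(n)$. By Pinsker's inequality, adding $Z$ to $(A_{[m]},\mathcal E_y)$ lowers the average Bayes error by only $o(1)$.

The optimally permuted estimator is a function of $(A_{[m]},Z)$. Hence
$$\mathcal R_n\ge b_n(y)-o(1)\ge b_n(\varepsilon)-o(1).$$
Pass to a further subsequence as in Proposition 1 and let $\varepsilon\downarrow0$. We obtain $\liminf\mathcal R_n\ge R(\pi,t)$ for every $t>1$. Take the supremum over $\pi$ and $t$. ∎

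### S7. Proofs of the corollaries

*Proof of Corollary 1.* Every fixed point at level $1$ is dominated by $T(\top)$. This has positive error for uniform $\pi$, because the $K$ laws are mutually absolutely continuous. Hence $R_\beta(1)>0$.

By Theorems 1 and 2, (3.1) holds whenever $R_\beta$ is continuous at $1$. A monotone function has countably many jumps, which proves the last assertion.

Given a network on $N$ nodes, one can simulate $N'-N$ further background nodes, since all their edges are $\mathrm{Bern}(q)$. Applying an estimator to the padded network shows that
$$N\,\mathcal R(N,P,\beta)\le N'\,\mathcal R(N',P,\beta N/N').$$
Take $N=\lfloor tn\rfloor$ and $N'=\lfloor t'n\rfloor$ with $t<1<t'$. Theorems 1 and 2, with (2.2), give $tR_\beta(t+)\le t'R_{\beta t/t'}(t'-)$. Letting $t,t'\to1$,
$$R_\beta(1-)\le R_{\beta'}(1+)\qquad\text{if }\beta'<\beta\text{ or }\beta'=\beta=0 .$$
This proves case 1. It also proves (3.1) at every continuity point of the monotone function $\beta\mapsto R_\beta(1+)$, which is case 2.

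For $K=2$ we have $R(\pi,t)\le\min(\pi_1,\pi_2)$. If $\beta<R_0(1)$, the continuity of $R_0$ at $1$ implies $R_\beta(t)=R_0(t)$ for $t$ near $1$. This proves case 3. ∎

*Proof of Corollary 2.* Let $\pi=(\rho,1-\rho)$ and $\gamma=\alpha^2\lambda(u_1^2)$. Then $T(\lambda)$ is the posterior law for the observation $\sqrt\gamma\,\zeta+N$, and
$$\Psi_1(\lambda)=H_b(\rho)-i_\rho(\gamma)-(\alpha^2\rho-\gamma)^2/(4\alpha^2).$$
By (S4), $2i'_\rho(\gamma)=\rho-T(\lambda)(u_1^2)\in(0,\rho)$. So the stationary points in $\gamma$ correspond exactly to the fixed points, and neither endpoint of $[0,\alpha^2\rho]$ is a maximizer. The optimal fixed points therefore correspond to the minimizers in the statement. The largest minimizer has the smallest error, and the displayed expression is the error of its likelihood ratio test. ∎

*Proof of Corollary 3.* Let $\mu$ be optimal at level $t$. By (S16) and Lemma 1, $c|\top-\mu|^2\le2t^{-1}\log K$. So $|\top-\mu|\to0$, uniformly over $\pi\in\mathbb S_\beta$.

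We have $1-\max_xu_x\le\sum_{x<x'}\min(u_x,u_{x'})$, and
$$\mathbb E_0\min(L_x,L_{x'})\le\mathbb E_0L_x^\omega L_{x'}^{1-\omega}=\exp\Big\{-t\int D_\omega((Mu)_x,(Mu)_{x'})\,\mu(du)\Big\}.$$
Uniformly in $\pi$ and $\omega$, the integral is
$$\sum_k\pi_kD_\omega(M_{xk},M_{x'k})+o(1)\ \ge\ \beta\sum_{k<K}D_\omega(M_{xk},M_{x'k})+o(1).$$
This gives the required upper bound on $R_\beta(t)$.

Conversely, take $\pi_k=\beta$ for all $k<K$. Since $\mu\preceq T(t\top)$, for every $x\ne x'$ we have $\mathrm{err}(\mu)\ge\beta\,\mathbb E_0\min(L_x,L_{x'})$, with the likelihood ratios now taken under $t\top$. For integer $t$ this experiment consists of $t$ independent copies of the experiment under $\top$. By Chernoff (1952), the optimal sum of the two testing errors decays with exponent equal to the Chernoff information of one copy, which is $\beta\max_\omega\sum_{k<K}D_\omega(M_{xk},M_{x'k})$. Monotonicity covers noninteger $t$. ∎

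## References

Aizenman, M., R. Sims, and S. L. Starr (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Physical Review B 68*, 214403.

Barbier, J. and D. Panchenko (2022). Strong replica symmetry in high-dimensional optimal Bayesian inference. *Communications in Mathematical Physics 393*.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics 23*.

Coja-Oghlan, A., F. Krzakala, W. Perkins, and L. Zdeborová (2018). Information-theoretic thresholds from the cavity method. *Advances in Mathematics 333*.

Decelle, A., F. Krzakala, C. Moore, and L. Zdeborová (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Physical Review E 84*, 066106.

Deshpande, Y., E. Abbe, and A. Montanari (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference 6*.

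Dominguez, T. and J.-C. Mourrat (2024a). Mutual information for the sparse stochastic block model. *Annals of Probability 52*, 434–501.

Dominguez, T. and J.-C. Mourrat (2024b). Critical point representation of the mutual information in the sparse stochastic block model. arXiv:2406.15233.

Guo, D., S. Shamai, and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory 51*.

Guo, D., S. Shamai, and S. Verdú (2008). Mutual information and conditional mean estimation in Poisson channels. *IEEE Transactions on Information Theory 54*.

Hajek, B., Y. Wu, and J. Xu (2017). Information limits for recovering a hidden community. *IEEE Transactions on Information Theory 63*.

Kumar, S., A. J. Young, N. Macris, and H. D. Pfister (2014). Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels. *IEEE Transactions on Information Theory 60*.

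Lelarge, M. and L. Miolane (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probability Theory and Related Fields 173*.

Liu, B., J. Wang, and M.-C. Yue (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications 19*.

Montanari, A. (2015). Finding one community in a sparse graph. *Journal of Statistical Physics 161*.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics 36*.

Yu, Q. and Y. Polyanskiy (2024). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Transactions on Information Theory 70*.

Yuan, Q., B. Liu, D. Li, and Y. Ma. Community extraction of network data under stochastic block models. *Statistica Sinica*, doi:10.5705/ss.202022.0372.

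Yun, S.-Y. and A. Proutiere (2016). Optimal cluster recovery in the labeled stochastic block model. *Advances in Neural Information Processing Systems 29*.

Zhang, A. Y. and H. H. Zhou (2016). Minimax rates of community detection in stochastic block models. *Annals of Statistics 44*, 2252–2280.

Zhao, Y., E. Levina, and J. Zhu (2011). Community extraction for social networks. *Proceedings of the National Academy of Sciences 108*, 7321–7326.

Zhou, Z. and P. Li (2018). Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model. arXiv:1812.11269.
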